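# γ-paraconvex multiobjective problems in which every point passes the first-order test and none is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amahroq and Taa gave a first-order test for local Pareto minimality of γ-paraconvex multifunctions under compactness assumptions. For $1<\gamma\le2$, Banach spaces $X\ne\{0\}$ and $Y$, and a nontrivial pointed closed convex cone in $Y$, we determine when the test can be wrong at every point of a nonempty closed graph. This happens exactly when the cone has no weakly compact base or both spaces are infinite-dimensional. In the first case there is an example defined on a line with a two-dimensional error set, and this dimension cannot be lowered.

*Mathematics Subject Classification*: Primary 90C29; Secondary 49J53, 46B40.

*Key words and phrases*: contingent derivative, compactly γ-paraconvex multifunction, Pareto minimal point, weakly compact base, section of a cone.

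## 1. Introduction

Sufficient conditions of optimality for multifunctions were obtained by Luc [6] with the contingent derivative and by Taa [14] with a larger derivative. Amahroq and Taa [1] treated the γ-paraconvex multifunctions of Rolewicz [13] and introduced the compactly γ-paraconvex ones. Their test requires that no nonzero tangent vector to the graph have its second component in the negative cone. They assume that the domain space is finite-dimensional and that the ordering cone has a compact base and interior points, so their image space is finite-dimensional too. It is known from Maurer and Zowe [7] that, in infinite dimensions, conditions of this type with no uniform margin may accept a point which is not optimal. An example at one point leaves open whether the test is still correct at most points, or whether it becomes correct when it is satisfied on the whole graph.

In this paper we show that neither is true for any cone without a weakly compact base. For each such pointed closed convex cone we construct a compactly γ-paraconvex multifunction on the real line which passes the test at every point of its graph and has no local Pareto minimal point. As in [1], "local" refers to the variable $x$. If the cone has interior points, the example has no weak local Pareto minimal point either. We then find, for $1<\gamma\le 2$, all spaces and cones for which such a failure occurs. In particular, on a finite-dimensional domain the compact base of [1] can be relaxed to a weakly compact one and no further, even if one asks only for a single correct answer.

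The main step is geometric and, to our knowledge, new. Every such cone has a closed linear section with a base whose image in the plane, under a suitable linear map, omits a whole strictly convex arc of its boundary. For a bounded base, James's theorem [4] supplies one supremum that is not attained. We need a continuum of them, and the arc must contain no segment. Our treatment of bounded bases borrows the series of pointwise null functionals used in proofs of James's theorem (see Moors and White [9] and Orihuela [11]), together with an approximation of local reflexivity type. The removal of segments and the case of cones with no bounded base need other arguments. For the structure of cones and their bases we refer to Casini, Miglierina, Polyrakis and Xanthos [2].

## 2. Preliminaries

Throughout, $X\neq\{0\}$ and $Y$ are real Banach spaces and $Y^+\ne\{0\}$ is a pointed closed convex cone in $Y$, possibly without interior points. We write $B_Y$ for the closed unit ball, $\operatorname{CL}$ for closure and $\operatorname{Int}$ for interior.

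Let $\gamma>1$. A multifunction $F$ from $X$ into $Y$ is *γ-paraconvex* if the inclusion

$$\alpha F(x)+(1-\alpha)F(x')\subset F(\alpha x+(1-\alpha)x')+\min(\alpha,1-\alpha)\|x-x'\|^\gamma S \tag{2.1}$$

holds for all $x,x'\in X$ and $\alpha\in\,]0,1[$, with $S=cB_Y$ for some $c>0$. It is *compactly γ-paraconvex* [1] if (2.1) holds with a compact convex set $S\ni0$. We call $S$ an *error set*.

The *contingent cone* $K(M;m)$ consists of the limits of sequences $(v_n)$ such that $m+t_nv_n\in M$ for some $t_n\to0^+$. The graph of the contingent derivative $DF(\bar x,\bar y)$ is $K(\operatorname{gr}(F);(\bar x,\bar y))$. Conditions (i) and (ii) of [1, Corollary 3.2] together say that

$$K(\operatorname{gr}(F);(\bar x,\bar y))\cap(X\times(-Y^+))=\{(0,0)\}. \tag{C}$$

A point $(\bar x,\bar y)\in\operatorname{gr}(F)$ is a *local Pareto minimal point* if $F(x)$ misses $\bar y-(Y^+\setminus\{0\})$ for all $x$ near $\bar x$. It is a *weak* one if $F(x)$ misses $\bar y-\operatorname{Int}(Y^+)$ for all $x$ near $\bar x$.

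**Definition 2.1.** $F$ is *deceptive* if its graph is nonempty and closed, (C) holds at every point of the graph, and no point of the graph is a local Pareto minimal point.

By a *base* of a cone $P\subset Y$ we mean a set $\{y\in P:\omega(y)=1\}$, where $\omega\in Y^*$ is positive on $P\setminus\{0\}$.

**Lemma 2.1.** *For a pointed closed convex cone $P\ne\{0\}$ in $Y$ the following are equivalent:*

(i) *$P$ has a bounded base;*

(ii) *some $\varphi\in Y^*$ satisfies $\varphi(y)\ge\|y\|$ on $P$;*

(iii) *the dual cone of $P$ has interior points in $Y^*$;*

(iv) *$0$ is not in the closed convex hull of the unit vectors of $P$;*

(v) *finitely many $\varphi_i\in Y^*$ satisfy $\|y\|\le\sum_i|\varphi_i(y)|$ on $P$.*

*Proof.* The equivalence of (i)–(iv) is standard (use separation and [2, Proposition 2.1]), and (ii) gives (v). By [5], an extreme point of a closed bounded convex subset of a Banach space is a denting point whenever the identity of that set is weak-to-norm continuous there. Under (v) this applies to $0\in P\cap B_Y$ and gives (iv). ∎

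The next proposition is a version of [1, Proposition 2.1] without compactness. It serves only to show that our examples cover all possible cases. For related regularity properties of paraconvex sets see Ngai and Penot [10].

**Proposition 2.1.** *Let $F$ be γ-paraconvex with $\gamma>1$, let $(\bar x,\bar y)\in\operatorname{gr}(F)$, and put $T=K(\operatorname{gr}(F);(\bar x,\bar y))$. Then $T$ is convex, and for all $x\in X$,*

$$F(x)-\bar y\subset DF(\bar x,\bar y)(x-\bar x)+c(1-2^{1-\gamma})^{-1}\|x-\bar x\|^\gamma B_Y .$$

*Proof.* Assume $(\bar x,\bar y)=(0,0)$. Starting from $y_0\in F(x)$, use (2.1) to choose $y_j\in F(2^{-j}x)$ with

$$\|2^{j+1}y_{j+1}-2^jy_j\|\le c\,2^{j(1-\gamma)}\|x\|^\gamma .$$

Then $(2^jy_j)$ converges to an element of $DF(0,0)(x)$, and summation gives the inclusion.

Let $(u_n,v_n)\to(u,v)$ and $t_n\to0^+$ with $t_n(u_n,v_n)\in\operatorname{gr}(F)$. For $0<s<t_n$, (2.1) gives

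$$sv_n\in F(su_n)+cst_n^{\gamma-1}\|u_n\|^\gamma B_Y .$$

Hence $\operatorname{dist}(s(u,v),\operatorname{gr}(F))=o(s)$ as $s\to0^+$, for every $(u,v)\in T$. The midpoint of two points of the graph of norm $O(s)$ is within $O(s^\gamma)$ of the graph. So the closed cone $T$ is stable under midpoints, and is convex. ∎

**Corollary 2.1.** *Suppose that $X$ is finite-dimensional, $Y^+$ has a weakly compact base, and $F$ is γ-paraconvex with $\gamma>1$. Then every point of $\operatorname{gr}(F)$ satisfying* (C) *is a local Pareto minimal point.*

*Proof.* Let the point be $(0,0)$ and let $\omega$ define the base. Suppose that $x_n\to0$ and $-k_n\in F(x_n)$ with $k_n\in Y^+\setminus\{0\}$. Put $s_n=\|x_n\|+\omega(k_n)$. By Proposition 2.1 the distance from $s_n^{-1}(x_n,-k_n)$ to $T$ tends to $0$. A subsequence converges weakly to some $(u,-k)$ with $k\in Y^+$ and $\|u\|+\omega(k)=1$. Since $T$ is closed and convex, $(u,-k)\in T$, contrary to (C). ∎

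**Definition 2.2.** Let $E$ be a closed subspace of $Y$. The section $Y^+\cap E$ *omits an arc* if there are $\omega,\psi,\chi\in E^*$, with $\omega>0$ on $(Y^+\cap E)\setminus\{0\}$, such that the function

$$\rho(t)=\sup\{\chi(y):y\in Y^+\cap E,\ \omega(y)=1,\ \psi(y)=t\}$$

is finite and strictly concave on $]-1,1[$, and the supremum is attained for no $t\in\,]-1,1[$.

For instance, let $E=Y=L^2[-1,1]$ with the usual cone, and let $\omega,\psi,\chi$ be integration against $1$, $s$ and $-s^2$. Then $\rho(t)=-t^2$. The supremum is not attained because a probability density has positive variance.

**Lemma 2.2.** *Suppose that $Y^+\cap E$ omits an arc. Then there is a deceptive multifunction*

$$F(x)=f(x)+L\qquad(x\in\mathbb R),$$

*where $L$ is a closed subspace and $f$ is a curve in a three-dimensional subspace, with bounded Lipschitz derivative. For each $\gamma\in\,]1,2]$, $F$ is compactly γ-paraconvex with a two-dimensional error set. If $E$ meets $\operatorname{Int}(Y^+)$, then $F$ has no weak local Pareto minimal point.*

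*Proof.* Let $Q=\{y\in Y^+\cap E:\omega(y)=1\}$ and $\Omega=(\psi,\chi)(Q)$. The closure of the convex set $\Omega$ contains the graph of $\rho$. Hence $\Omega$ has interior points, and $\pi=(\omega,\psi,\chi)$ maps $E$ onto $\mathbb R^3$. Put

$$g(x)=\bigl(\tfrac12\sin x,\ \rho(\tfrac12\sin x)\bigr),\qquad F(x)=\Bigl\{y\in E:\pi(y)=-\int_0^x(1,g(s))\,ds\Bigr\}.$$

The map $g$ is bounded and Lipschitz, and $\operatorname{gr}(F)$ is closed. If $\Lambda$ is a linear right inverse of $\pi$, then $F=f+\ker\pi$ with $f(0)=0$ and $f'=-\Lambda(1,g)$.

For $x<x'$ we have

$$\alpha f(x)+(1-\alpha)f(x')-f(\alpha x+(1-\alpha)x')=\alpha(1-\alpha)(x'-x)(m_2-m_1), \tag{2.2}$$

where $m_1,m_2$ are the mean values of $f'$ on the two parts into which $\alpha x+(1-\alpha)x'$ divides $[x,x']$. Since $g$ is $(\gamma-1)$-Hölder on $\mathbb R$, (2.1) holds with $S$ the image under $\Lambda$ of a disc in $\{0\}\times\mathbb R^2$.

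Let $(v,-k)$, with $k\in Y^+$, belong to the contingent cone at $(x,y)\in\operatorname{gr}(F)$. Then $k\in E$ and $\pi(k)=v(1,g(x))$. If $k\ne0$, then $v=\omega(k)>0$ and $k/v$ attains $\rho(\frac12\sin x)$, which is excluded. So $k=0$ and $v=0$, and (C) holds.

Finally, let $x'>x$. The mean value of $g$ on $[x,x']$ lies in $\operatorname{Int}(\operatorname{CL}(\Omega))=\operatorname{Int}(\Omega)$. Indeed, otherwise it would lie on a supporting line, and this line would contain $g([x,x'])$, contrary to strict concavity. The mean value therefore equals $(\psi,\chi)(q)$ for some $q\in Q$, and

$$y-(x'-x)q\in F(x')\quad\text{for every } y\in F(x). \tag{2.3}$$

Thus $F$ is deceptive. If $e\in Q\cap\operatorname{Int}(Y^+)$, each interior point of $\Omega$ is the image of a convex combination of $e$ and a point of $Q$, with positive weight on $e$. We may then take $q\in\operatorname{Int}(Y^+)$. ∎

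## 3. Sections of the ordering cone

In this section $Y^+$ has no weakly compact base, and we construct a section which omits an arc.

We first reduce to a separable space. If $Y^+$ has no bounded base, choose countably many unit vectors of $Y^+$ whose closed convex hull contains $0$. If it has a bounded base, choose in that base a sequence with no weak cluster point. Add an interior point of $Y^+$ if there is one. Now replace $Y$ by the closed span of the chosen vectors and $Y^+$ by its trace on that span. We are in one of two situations.

*The bounded case.* $Y^+$ has a bounded base $Q$, defined by some $\omega$, which is not weakly compact.

*The unbounded case.* $Y^+$ has no bounded base. Take a weak* dense sequence $(\varphi_n)_{n\ge1}$ among the positive functionals of norm at most $1$. It separates the points of $Y$, since $Y^+$ is closed and pointed. Let $Q$ be the base defined by $\omega=\sum2^{-n}\varphi_n$. Each $\varphi_n$ is bounded on $Q$.

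In both cases let $\mathcal A$ be the Banach space of those $\varphi\in Y^*$ which are bounded on $Q$, with norm $\|\varphi\|_{\mathcal A}=\|\varphi\|+\sup_Q|\varphi|$. It contains $\omega$ and separates the points of $Y$. Put $J=[-1,1]$ and fix $\psi\in\mathcal A$ with $J\subset\operatorname{Int}\psi(Q)$.

For a closed subspace $E$ put $Q_E=Q\cap E$. We use the following notation.

- In the unbounded case, $C_E=Q_E$, and an *objective* is an element of $\mathcal A$.
- In the bounded case, $C_E$ is the weak* closure of $Q_E$ in $Y^{**}$, and an *objective* is an element of $Y^{***}\supset Y^*=\mathcal A$.

For an objective $h$ set

$$\rho(E,h)(t)=\sup\{h(z):z\in C_E,\ \psi(z)=t\}.$$

**Definition 3.1.** $E$ is *admissible* if $J\subset\operatorname{Int}\psi(Q_E)$, the span of $Q_E$ is infinite-dimensional and, in the unbounded case, $Y^+\cap E$ has no bounded base.

The space $Y$ is admissible. For admissible $E$, the function $\rho(E,h)$ is concave on $\operatorname{Int}\psi(Q_E)$ and bounded there by $\sup_{C_E}|h|$. So it is Lipschitz on $J$, with a constant depending only on $E$ and this bound.

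We shall use the following consequence of [12, Theorems 6.1, 6.3 and 6.6].

**Remark 3.1.** Let $P\subset\mathbb R^d\times\mathbb R$ be bounded and convex. The upper envelope $x\mapsto\sup\{s:(x,s)\in P\}$ agrees with that of $\operatorname{CL}(P)$ on the interior of the projection of $P$. In particular, if $h\in\mathcal A$ and $t\in\operatorname{Int}\psi(Q_E)$, one may replace $C_E$ by $Q_E$ in the definition of $\rho(E,h)(t)$.

**Definition 3.2.** Let $E$ be admissible, $W\subset C_E$ finite and $\delta>0$. A *$(W,\delta)$-refinement* of $E$ is a pair $(E',\eta)$ such that:

- $E'\subset E$ is admissible, and $\eta\in\mathcal A$ satisfies $\|\eta\|_{\mathcal A}<\delta$;
- $\operatorname{dist}(w,C_{E'})<\delta$ for $w\in W$, and $\operatorname{dist}(w,Q_{E'})<\delta$ for $w\in W\cap Q_E$.

We always enlarge $W$ so that it contains points $w_\pm\in Q_E$ with $\pm\psi(w_\pm)>1$. A property holds for *fine enough* refinements if it holds for all $(W,\delta)$-refinements, for suitable $W$ and $\delta$.

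**Lemma 3.1.** *Let $E,W,\delta$ be as above. Let $\xi:Y\to\mathbb R^d$ be continuous and linear, with $0\in\operatorname{Int}\xi(Q_E)$ and $\xi=0$ on $W$. If $\sigma:Y\to\mathbb R^d$ is close enough to $\xi$ in operator norm and $E'=E\cap\ker\sigma$, then $(E',0)$ is a $(W,\delta)$-refinement and*

$$C_{E'}=\{z\in C_E:\sigma(z)=0\}.$$

*Proof.* There are a polytope $\Delta\subset Q_E$ and $r>0$ such that $\sigma(\Delta)\supset rB_{\mathbb R^d}$ for all $\sigma$ near $\xi$. Given $z\in C_E$, choose $b\in\Delta$ with $|\sigma(z)|\sigma(b)=-r\sigma(z)$, and put

$$z'=\frac{rz+|\sigma(z)|b}{r+|\sigma(z)|}.$$

Then $z'\in C_E$, $\sigma(z')=0$ and $\|z'-z\|\le r^{-1}|\sigma(z)|\,\|b-z\|$. Moreover, $z'\in Q_{E'}$ if $z\in Q_E$.

In the bounded case, let $z\in C_E$ satisfy $\sigma(z)=0$. Applying this correction to a net in $Q_E$ which converges weak* to $z$ shows that $z\in C_{E'}$. This proves the formula for $C_{E'}$, which is trivial in the unbounded case. Applying the correction to the points of $W$ gives the distance estimates for $\sigma$ near $\xi$. The points $w_\pm$ also give $J\subset\operatorname{Int}\psi(Q_{E'})$.

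Since $Q_E\subset\operatorname{span}(Q_{E'}\cup\Delta)$, the span of $Q_{E'}$ is infinite-dimensional. Finally, suppose that $\varphi\ge\|\cdot\|$ on $Y^+\cap E'$. For $y\in Y^+\cap E$ and a suitable $b\in\Delta$ we have $y+r^{-1}|\sigma(y)|b\in Y^+\cap E'$. Hence $\|y\|\le\varphi(y)+M|\sigma(y)|$ with a constant $M$. By Lemma 2.1, $Y^+\cap E$ then has a bounded base, which is excluded in the unbounded case. ∎

**Lemma 3.2.** *Let $E$ be admissible, $h$ an objective and $\varepsilon>0$. There are $\delta>0$ and a finite set $W\subset C_E$, contained in $Q_E$ if $h\in\mathcal A$, with the following property. If $\Gamma\subset C_E$ is convex and $\operatorname{dist}(w,\Gamma)<\delta$ for all $w\in W$, then for each $t\in J$ some $z\in\Gamma$ satisfies*

$$\psi(z)=t,\qquad h(z)>\rho(E,h)(t)-\varepsilon .$$

*In particular, $|\rho(E',h+\eta)-\rho(E,h)|<2\varepsilon$ on $J$ for fine enough refinements $(E',\eta)$.*

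*Proof.* Take a fine partition $t_0<\dots<t_m$ in $\operatorname{Int}\psi(Q_E)$ with $t_0<-1$ and $t_m>1$. Choose $w_i\in C_E$ with $\psi(w_i)=t_i$ and $h(w_i)>\rho(E,h)(t_i)-\varepsilon/3$. By Remark 3.1 we can take $w_i\in Q_E$ if $h\in\mathcal A$.

If the points $z_i\in\Gamma$ are close enough to the $w_i$, then each $t\in J$ equals $\psi(z)$ for some $z\in[z_i,z_{i+1}]$, where $t_i$ and $t_{i+1}$ are within twice the mesh of $t$. The estimate follows from the uniform continuity of $\rho(E,h)$ on $[t_0,t_m]$. For the last assertion take $\Gamma=C_{E'}$ and $\delta<\varepsilon$. ∎

The next two lemmas use the same auxiliary coordinates. Fix an admissible $E$, an objective $h$, a finite set $W\subset C_E$ and $t_0\in J$.

Form a convergent convex series, with positive weights, of a dense sequence of $Q_E$. A convex combination of its sum, taken with positive weight, and another point of $Q_E$ gives $b\in Q_E$ with $\psi(b)=t_0$. Every continuous linear functional which is nonnegative on $Q_E$ and zero at $b$ vanishes on $Q_E$.

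The restrictions of the elements of $\mathcal A$ to $Q_E$ form an infinite-dimensional space. So we can choose $\xi=(\xi_1,\xi_2)\in\mathcal A^2$, vanishing on $W\cup\{b\}$, such that $\omega,\psi,\xi_1,\xi_2$ are linearly independent on $Q_E$. By separation and the choice of $b$,

$$(t_0,0)\in\operatorname{Int}\bigl((\psi,\xi)(Q_E)\bigr). \tag{3.1}$$

Let $P\subset\mathbb R^4$ be the compact convex set $\operatorname{CL}((\psi,\xi,h)(C_E))$, and put

$$R(t,u)=\max\{s:(t,u,s)\in P\}, \tag{3.2}$$

with $\max\emptyset=-\infty$. This function is concave.

**Lemma 3.3.** *Let $E$ be admissible, $h$ an objective and $I\subset J$ a nonempty open interval. For all $W$ and $\delta$ there is a $(W,\delta)$-refinement $(E',\eta)$ such that $\rho(E',h+\eta)$ is not affine on $I$.*

*Proof.* Use the coordinates above with $t_0\in I$. The convex function $a\mapsto\max_u(R(t_0,u)+a\cdot u)$ on $\mathbb R^2$ is differentiable almost everywhere, and each maximizer $u$ is a subgradient. Hence there is $a$ for which the maximizer $q$ is unique and $\eta=a\cdot\xi$ satisfies $\|\eta\|_{\mathcal A}<\delta$. Choose a unit vector $v$ with $v\cdot q=0$ and put

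$$\widetilde R(t,s)=\max\{R(t,u)+a\cdot u:v\cdot u=s\}.$$

This is the upper envelope of $\operatorname{CL}((\psi,v\cdot\xi,h+\eta)(C_E))$. It is concave, it is finite near $(t_0,0)$ by (3.1), and

$$\widetilde R(t_0,s)<\widetilde R(t_0,0)\quad\text{for } s\ne0. \tag{3.3}$$

Let $E^\varepsilon=E\cap\ker\bigl(v\cdot\xi-\varepsilon(\psi-t_0\omega)\bigr)$. For small $\varepsilon\ge0$, Lemma 3.1 shows that $(E^\varepsilon,\eta)$ is a $(W,\delta)$-refinement. By that lemma and Remark 3.1,

$$\rho(E^\varepsilon,h+\eta)(t)=\widetilde R(t,\varepsilon(t-t_0))\quad\text{for } t\text{ near }t_0 .$$

Suppose that the left side is affine on $I$ for two different values of $\varepsilon$. Let $\ell$ be an affine majorant of $\widetilde R$ which is exact at $(t_0,0)$. The nonnegative convex function $\ell-\widetilde R$ then vanishes on two segments crossing at $(t_0,0)$. It therefore vanishes on their convex hull, which is a neighborhood of that point. This contradicts (3.3). ∎

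**Lemma 3.4.** *In the unbounded case, let $E$ be admissible, $h\in\mathcal A$ and $N>0$. For all $W$ and $\delta$ there are a $(W,\delta)$-refinement $(E',\eta)$ and $\beta>0$ such that*

$$(h+\eta)(y)\le\rho(E',h+\eta)(\psi(y))-\beta$$

*whenever $y\in Q_{E'}$, $\psi(y)\in J$ and $\|y\|\le N$.*

*Proof.* Use the coordinates above with $t_0=0$, and put $r_a(t)=\max_u(R(t,u)+a\cdot u)$. By Remark 3.1, $r_a=\rho(E,h+a\cdot\xi)$ on $J$. We first show that

$$Z=\{(a,u)\in\mathbb R^4:R(t,u)+a\cdot u=r_a(t)\text{ for some }t\in J\}$$

is Lebesgue null. If $(a,u)\in Z$ and $p$ is a supergradient of $r_a$ at the corresponding $t$, then $(-p,a)\in\partial(-R)(t,u)$. By monotonicity, the map $(x,x^*)\mapsto x+x^*$ on the graph of $\partial(-R)$ has a Lipschitz inverse; this is Minty's parametrization [8]. Thus $Z$ is a Lipschitz image of a subset of $\mathbb R^3$, and is null in $\mathbb R^4$.

Choose $(a,u)\notin Z$ close to $0$ and put $\eta=a\cdot\xi$. The compactness of $P$ and the continuity of $r_a$ on $J$ give $\beta>0$ such that, for $y\in Q_E$ with $\psi(y)\in J$,

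$$|\xi(y)-u|\le\beta\quad\Longrightarrow\quad(h+\eta)(y)\le r_a(\psi(y))-\beta. \tag{3.4}$$

Let $D\subset Y^*$ be the dual cone of $Y^+\cap E$. It is closed and, by Lemma 2.1, has empty interior. The functionals bounded below on $Q_E$ form the meager set $\bigcup_{m\ge1}(D-m\omega)$. Hence there is $\sigma_1\in Y^*$, arbitrarily close to $\xi_1-u_1\omega$, which is unbounded above and below on $Q_E$. For small $u$, the subspace $E_1=E\cap\ker\sigma_1$ is admissible by Lemma 3.1. In the same way choose $\sigma_2$, arbitrarily close to $\xi_2-u_2\omega$, which is unbounded above and below on $Q_{E_1}$.

Put $\sigma=(\sigma_1,\sigma_2)$ and $E'=E\cap\ker\sigma$. If $(a,u)$ and the two perturbations are small enough, Lemma 3.1 shows that $(E',\eta)$ is a $(W,\delta)$-refinement. We can also require that

$$\|\sigma-(\xi-\omega(\cdot)u)\|\le\beta/N .$$

Then $|\xi(y)-u|\le\beta$ for $y\in Q_{E'}$ with $\|y\|\le N$, so (3.4) applies to these points.

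It remains to see that $\rho(E',h+\eta)=r_a$ on $J$. Let $y\in Q_E$. Since $\sigma_1$ is unbounded in both directions, $(1-\alpha)y+\alpha y'\in Q_{E_1}$ for suitable $y'\in Q_E$ and arbitrarily small $\alpha\ge0$. As $\psi$ and $h+\eta$ are bounded on $Q$, the set $(\psi,h+\eta)(Q_{E_1})$ is dense in $(\psi,h+\eta)(Q_E)$. The same argument applies to the second cut, and Remark 3.1 gives the equality. ∎

In the bounded case there is $z_0\in C_Y\setminus Y$. Fix $\theta\in Y^{***}$ of norm $1$ which vanishes on $Y$ and satisfies $\theta(z_0)>0$.

**Lemma 3.5.** *In the bounded case, let $E$ be admissible, $\chi\in Y^*$, $V\subset Y$ finite and $\lambda,\lambda',\varepsilon>0$. There is $\zeta\in B_{Y^*}$ such that $|\zeta|<\varepsilon$ on $V$ and, on $J$,*

$$|\rho(E,\chi+\lambda\zeta)-\rho(E,\chi+\lambda\theta)|<\varepsilon,$$

$$\rho(E,\chi+\lambda\zeta+\lambda'\theta)>\rho(E,\chi+(\lambda+\lambda')\theta)-\varepsilon .$$

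*Proof.* All these functions have a common Lipschitz constant on $J$. So it suffices to obtain the inequalities, with $\varepsilon/2$, at finitely many points $t$.

Give $Y^{***}$ its weak* topology. By Goldstine's theorem, $\theta$ is in the closure of $B_{Y^*}$. The condition on $V$ and the two lower estimates hold as soon as $\zeta$ is close to $\theta$ on $V$ and at finitely many approximate maximizers. They therefore hold on a convex set $G\subset B_{Y^*}$ whose closure contains $\theta$.

For the upper estimate at $t$, let $U$ be a convex open neighborhood of $\theta$. The set $C^t=\{z\in C_E:\psi(z)=t\}$ is convex and weak* compact. The function $(\chi+\lambda\zeta)(z)$ is affine in each variable and weak* continuous in $z$. By the minimax theorem [3],

$$\inf_{\zeta\in G\cap U}\ \max_{z\in C^t}(\chi+\lambda\zeta)(z)=\max_{z\in C^t}\ \inf_{\zeta\in G\cap U}(\chi+\lambda\zeta)(z)\le\rho(E,\chi+\lambda\theta)(t).$$

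Hence the elements of $G$ which satisfy the upper estimate at $t$ again form a convex set whose closure contains $\theta$. Repeat this for each of the finitely many points $t$. ∎

**Theorem 3.1.** *If $Y^+$ has no weakly compact base, then $Y^+\cap E$ omits an arc for some closed subspace $E$ of $Y$. If $\operatorname{Int}(Y^+)\neq\emptyset$, then $E$ can be chosen to meet $\operatorname{Int}(Y^+)$.*

*Proof.* We make the reduction above. Starting from $E_0=Y$ and $\chi_0=0$, we construct admissible subspaces $E_n$ and functionals $\chi_n$ which converge in $\mathcal A$ to some $\chi$. Each $E_{n+1}$ comes from a refinement of $E_n$, which may be as fine as we wish. Put

$$E=\bigcap_nE_n,\qquad\rho_n=\rho(E_n,\chi_n),\qquad\rho(t)=\sup\{\chi(y):y\in Q_E,\ \psi(y)=t\}.$$

In both cases we take the following precaution. Once $E_n$ and $\chi_n$ are known, Lemma 3.2 with $\varepsilon=1/(n+1)$ gives a finite set $W_n\subset Q_{E_n}$ and $\delta_n>0$. We follow each point of $W_n$ through all later steps. At step $m\ge n$, its current representative in $Q_{E_m}$ is replaced by a point of $Q_{E_{m+1}}$ at distance less than $2^{-m-2}\delta_n$. This imposes finitely many conditions on each refinement.

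The representatives converge to points of $Q_E$ within $\delta_n/2$ of the original ones. So Lemma 3.2 applies with $\Gamma=Q_E$ and gives, on $J$,

$$\rho_n-\frac1{n+1}-\|\chi-\chi_n\|_{\mathcal A}\le\rho\le\rho_n+\|\chi-\chi_n\|_{\mathcal A}. \tag{3.5}$$

Thus $\rho$ is finite and concave on $J$, and $\rho_n\to\rho$ uniformly. If the original cone has interior points, we also follow one that lies in $Q$, with steps so small that its limit is still an interior point.

Let $(I_j)_{j\ge0}$ list the nonempty open subintervals of $J$ with rational endpoints. It remains to arrange that $\rho$ is affine on no $I_j$, which makes it strictly concave, and that the supremum is never attained.

*First case: $Y^+$ has no bounded base.* We take refinements $(E_{n+1},\eta_n)$ and put $\chi_{n+1}=\chi_n+\eta_n$. By Lemma 3.2 we can ensure that

$$\|\eta_n\|_{\mathcal A}<\varepsilon_n,\qquad\sup_J|\rho_{n+1}-\rho_n|<\varepsilon_n,$$

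where $\varepsilon_n\in\,]0,2^{-n}]$ may be prescribed after the earlier steps.

For $n=2j$ we use Lemma 3.3, so that $\rho_{2j+1}$ is not affine on $I_j$. This is an open condition for the uniform norm. We take the later $\varepsilon_m$ so small that $\rho$ still satisfies it.

For $n=2j+1$ we use Lemma 3.4 with $N=j+1$ and obtain $\beta_j>0$. We make the sum of the later $\varepsilon_m$ less than $\beta_j/3$. Then

$$\chi(y)\le\rho(\psi(y))-\beta_j/3$$

for all $y\in Q_E$ with $\psi(y)\in J$ and $\|y\|\le j+1$. Since $j$ is arbitrary, the supremum is never attained.

*Second case: $Q$ is bounded.* Every $t\in J$ is the value of $\psi$ at a convex combination of $z_0$ and a point of $Q$, with positive weight on $z_0$. Hence $\rho(Y,\theta)>0$ on $J$, and by continuity $\rho(Y,\theta)>\kappa$ on $J$ for some $\kappa>0$. Put $\lambda_0=1$ and $M=1+\kappa+\sup_Q\|y\|$. We maintain the inequality

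$$\rho(E_n,\chi_n+\lambda_n\theta)>\rho_n+\kappa\lambda_n\quad\text{on }J, \tag{3.6}$$

which holds for $n=0$.

Given (3.6), apply Lemma 3.3 to the objective $\chi_n+\lambda_n\theta$ and the interval $I_n$. Let $(E_{n+1},\eta_n)$ be the resulting refinement, and write

$$r_s=\rho(E_{n+1},\chi_n+\eta_n+s\theta).$$

By (3.6) and Lemma 3.2, the refinement can be taken so fine that $\|\eta_n\|_{\mathcal A}<\kappa\lambda_n/4$ and

$$r_{\lambda_n}>\max(\rho_n,r_0)+\kappa\lambda_n\quad\text{on }J. \tag{3.7}$$

Since $r_{\lambda_n}$ is not affine on $I_n$, there is $\mu_n>0$ such that no function uniformly within $\mu_n$ of it is affine on $I_n$. Only now do we choose $\lambda_{n+1}\in\,]0,\lambda_n/2]$, with $4M\lambda_{n+1}<\mu_n$. The function $s\mapsto r_s(t)$ is convex, so (3.7) gives

$$r_{\lambda_n+\lambda_{n+1}}>r_{\lambda_n}+\kappa\lambda_{n+1}\quad\text{on }J. \tag{3.8}$$

Let $(y_j)$ be a fixed dense sequence in $Y$. Apply Lemma 3.5 to $E_{n+1}$ and $\chi_n+\eta_n$, with $V=\{y_0,\dots,y_n\}$, $\lambda=\lambda_n$, $\lambda'=\lambda_{n+1}$ and $\varepsilon<2^{-n}$. With the resulting $\zeta_n$ put

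$$\chi_{n+1}=\chi_n+\eta_n+\lambda_n\zeta_n .$$

The inequalities (3.7) and (3.8) are strict inequalities between continuous functions on the compact set $J$. Hence, for small $\varepsilon$, (3.6) holds for $n+1$, and

$$\rho_{n+1}>\rho_n+\kappa\lambda_n,\qquad|\rho_{n+1}-r_{\lambda_n}|<\mu_n/2\qquad\text{on }J. \tag{3.9}$$

This completes the induction.

We have $\|\chi_{n+1}-\chi_n\|_{\mathcal A}\le M\lambda_n$, so $(\chi_n)$ converges in $\mathcal A$. By (3.5) and (3.9),

$$\rho_{n+1}\le\rho\le\rho_{n+1}+2M\lambda_{n+1}<\rho_{n+1}+\mu_n/2 .$$

By the choice of $\mu_n$, the function $\rho$ is not affine on $I_n$.

Finally, let $y\in Q_E$ and $t=\psi(y)\in J$. Since $\zeta_m(y)\to0$ and $|\eta_m(y)|<\kappa\lambda_m/4$, for large $n$ we have

$$\chi(y)\le\chi_n(y)+\frac\kappa2\sum_{m\ge n}\lambda_m<\rho_n(t)+\kappa\sum_{m\ge n}\lambda_m\le\rho(t),$$

where the last step uses (3.9). So the supremum is never attained. ∎

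## 4. Optimality conditions

We return to arbitrary $X$, $Y$ and $Y^+$ as in Section 2. As in [1], a multifunction may have empty values.

**Theorem 4.1** (Failure at every point). *Let $1<\gamma\le2$. The following are equivalent:*

(i) *there is a deceptive γ-paraconvex multifunction from $X$ into $Y$;*

(ii) *there is a deceptive compactly γ-paraconvex multifunction from $X$ into $Y$;*

(iii) *$Y^+$ has no weakly compact base, or $X$ and $Y$ are both infinite-dimensional.*

*If $Y^+$ has no weakly compact base, the multifunction in* (ii) *can be chosen with a line as its domain and with a two-dimensional error set. If in addition $\operatorname{Int}(Y^+)\ne\emptyset$, it can also be chosen to have no weak local Pareto minimal point.*

*Proof.* Clearly (ii) implies (i). To derive (ii) from (iii) we distinguish two cases.

*First case: $Y^+$ has no weakly compact base.* Theorem 3.1 and Lemma 2.2 give a multifunction on $\mathbb R$. Identify $\mathbb R$ with a line in $X$ and let the values be empty off this line. This also proves the last two assertions of the theorem.

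*Second case: $Y^+$ has a weakly compact base $Q$, defined by $\omega$, and $X$, $Y$ are infinite-dimensional.* By passing to a subspace which meets $Q$, we may assume that $Y$ is separable and still infinite-dimensional. Map $Y$ into $\ell_2$ by an injective compact operator. A point $k_0\in Q$ whose image has the largest norm is an exposed point of $Q$. Hence some $\varphi\in Y^*$ satisfies $Y^+\cap\ker\varphi=\mathbb R_+k_0$.

Choose normalized basic sequences $(v_j)_{j\ge1}$ in $\ker\varphi\cap\ker\omega$ and $(e_j)_{j\ge0}$ in $X$. Let $H$ be the closed span of $(e_j)_{j\ge1}$, and define a bounded operator $U:H\to Y$ by $Ue_j=2^{-j}v_j$. Put

$$w(t)=\sum_{n\ge1}2^{-n}\bigl(\cos(2^nt)\,e_{2n-1}+\sin(2^nt)\,e_{2n}\bigr),$$

$$f(te_0+h)=-tk_0+Uh-Uw(t)\qquad(t\in\mathbb R,\ h\in H).$$

Let $F=\{f\}$ on $\mathbb Re_0\oplus H$, and let $F$ be empty elsewhere. Its graph is closed. The curve $Uw$ is of class $C^2$, and its first two derivatives have relatively compact ranges. By (2.2), applied to $Uw$, the multifunction $F$ is compactly γ-paraconvex.

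The contingent cone at the point of the graph over $te_0+h$ consists of the vectors

$$\bigl(\tau e_0+h',\ -\tau k_0+Uh'-\tau(Uw)'(t)\bigr),\qquad\tau\in\mathbb R,\ h'\in H .$$

Suppose that the second component equals $-k$ with $k\in Y^+$. Then $\varphi(k)=0$ and $\omega(k)=\tau$, so $k=\tau k_0$ and $Uh'=\tau(Uw)'(t)$. The coordinates of $h'$ with indices $2n-1$ and $2n$ are therefore $-\tau\sin(2^nt)$ and $\tau\cos(2^nt)$. They must tend to $0$, so $\tau=0$ and $h'=0$. Thus (C) holds everywhere.

On the other hand, $w$ is continuous and

$$f\bigl((t+s)e_0+h+w(t+s)-w(t)\bigr)=f(te_0+h)-sk_0 .$$

Letting $s\to0^+$ shows that no point is a local Pareto minimal point.

It remains to prove that (i) implies (iii). Let $F$ be deceptive and γ-paraconvex, and suppose that $Y^+$ has a weakly compact base. By Corollary 2.1, the convex set $\operatorname{dom}(F)$ lies in no finite-dimensional subspace. In particular, $X$ is infinite-dimensional.

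Suppose that $\dim Y<\infty$. After a translation, $\operatorname{dom}(F)$ contains a nonempty relatively open subset of a finite-dimensional subspace $X_0$ with $\dim X_0>\dim Y$. Let $G=\operatorname{gr}(F)\cap(X_0\times Y)$. By (C) and the compactness of the unit sphere of $X_0\times Y$, each $(\bar x,\bar y)\in G$ admits an integer $m\ge1$ such that

$$\|x-\bar x\|\le m\|y-\bar y\|$$

for all $(x,y)\in G$ within $1/m$ of $(\bar x,\bar y)$. Split the set of points with a given $m$ into countably many parts of diameter less than $1/m$. On each part, $x$ is a Lipschitz function of $y$. So $\operatorname{dom}(F)\cap X_0$ is a countable union of Lipschitz images of subsets of $Y$, and is Lebesgue null in $X_0$. This contradiction shows that $Y$ is infinite-dimensional. ∎

Corollary 2.1 and Theorem 4.1 give the following alternative.

**Corollary 4.2.** *Let $X\ne\{0\}$ be finite-dimensional and $1<\gamma\le2$. Then exactly one of the following holds:*

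(i) *for every γ-paraconvex $F$, each point of the graph satisfying* (C) *is a local Pareto minimal point;*

(ii) *some compactly γ-paraconvex $F$ is deceptive.*

*The first holds if and only if $Y^+$ has a weakly compact base.*

The second possibility includes the usual infinite-dimensional orders.

**Corollary 4.3.** *Let $1<\gamma\le2$. A deceptive compactly γ-paraconvex multifunction from $\mathbb R$ into $Y$ exists in each of the following cases:*

(i) *$Y$ is not reflexive and $\operatorname{Int}(Y^+)\ne\emptyset$;*

(ii) *$Y^+$ is the positive cone of an infinite-dimensional Banach lattice $Y$.*

*Proof.* If $Y^+$ has a weakly compact base, then $Y^+\cap B_Y$ is weakly compact. In case (i) this set contains a ball, so it is not weakly compact. In case (ii), $Y^+$ contains a sequence of disjoint unit vectors, which is a basic sequence. A cone with a weakly compact base contains no basic sequence [2, Theorem 4.7]. ∎

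We end by showing that the dimension of the error set in Theorem 4.1 is the least possible, for every cone.

**Proposition 4.4.** *Let $\gamma>1$. Suppose that $F$ has a closed graph and satisfies* (2.1) *with an error set $S\subset[-e,e]$ for some $e\in Y$. If* (C) *holds at every point of $\operatorname{gr}(F)$, then every $(\bar x,\bar y)\in\operatorname{gr}(F)$ is a global Pareto minimal point, that is, $F(X)$ misses $\bar y-(Y^+\setminus\{0\})$.*

*Proof.* Suppose, after a translation, that $(0,0)$ and $(x,-k)$ belong to the graph, with $k\in Y^+\setminus\{0\}$. For $a\in[0,1]$ put

$$d(a)=\min\{|s|:-ak+se\in F(ax)\}.$$

The minimum exists by (2.1) and closedness. We have $d(0)=d(1)=0$ and

$$d(\alpha a+(1-\alpha)b)\le\alpha d(a)+(1-\alpha)d(b)+\min(\alpha,1-\alpha)|a-b|^\gamma\|x\|^\gamma .$$

Taking $b=0$ and $b=1$ shows that $d$ is Lipschitz. It therefore attains its maximum at some $a_0\in\,]0,1[$. The same inequality for the points $a_0\pm t$, with $\alpha=1/2$, gives

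$$0\le d(a_0)-d(a_0+t)=O(t^\gamma)\qquad(t\to0^+).$$

There are a sign $\iota\in\{-1,1\}$ and a sequence $t_n\to0^+$ such that

$$\bigl((a_0+t_n)x,\ -(a_0+t_n)k+\iota\,d(a_0+t_n)e\bigr)\in\operatorname{gr}(F).$$

The limit of these points belongs to the graph. Since $\gamma>1$, the contingent cone at that limit contains $(x,-k)$, contrary to (C). ∎
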